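# Reconstructing Ancestral Sequences from Incomplete Data: An Efficient Approximation Scheme and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Small Ancestral Maximum Likelihood (Small AML) asks for the most likely ancestral sequences and edge lengths on a given binary phylogenetic tree. Elias and Tuller gave a polynomial time approximation scheme for its log-likelihood in the Cavender-Farris-Neyman and Jukes-Cantor models. Their scheme needs completely known leaf sequences, and the degree of its running time is exponential in $1/\varepsilon$.

We remove both limitations in the same models. For $n$ vertices, $m$ sites and $c$ symbols, we compute a $(1+\varepsilon)$-approximation deterministically in time $2^{c^{O(1/\varepsilon)}}(nm)^{O(1)}$. The sequences may contain any pattern of unknown or ambiguous symbols, which are reconstructed together with the ancestors. We also prove that, for every fixed $c$, approximation within $1+\gamma/\ln n$ is NP-hard for some $\gamma>0$, even with complete sequences. Hence, for fixed $c$ and under the Exponential Time Hypothesis, our dependence on $\varepsilon$ is optimal up to the constant in the top exponent.

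## 1 Introduction

The sequences of extinct species can rarely be observed and must be estimated from those of their descendants. Barry and Hartigan (1987) proposed choosing the ancestral sequences and the edge lengths together, so that their joint likelihood is largest. This criterion is called Ancestral Maximum Likelihood (AML). We study it in the symmetric model on $c$ symbols. This is the Cavender-Farris-Neyman model for $c=2$ and the Jukes-Cantor model for larger $c$.

The difficulty of AML depends on what is given. With both the tree and its edge lengths, dynamic programming suffices (Pupko *et al.* (2000)). With neither, the problem is called Big AML and is NP-hard (Addario-Berry *et al.* (2004)). It is approximated by Steiner tree methods (Elias and Tuller (2007); Alon *et al.* (2010)). Our subject is Small AML, in which the tree is given but its edge lengths are not.

Theorem 4.8 of Elias and Tuller (2007) states that Small AML has a polynomial time approximation scheme (PTAS). Its running time contains the factor $n^{2^{\Theta(1/\varepsilon)}}$. Foroughmand-Araabi and Goliaei (2026) recently obtained a scheme with a similar exponent for ordinary maximum likelihood, where the ancestors are summed out. For Small AML, their survey lists the scheme of Elias and Tuller and no lower bound.

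Both schemes descend from the tree alignment algorithm of Wang *et al.* (1996), which was later made more efficient by Wang *et al.* (2000). All of these algorithms copy leaf sequences to inner vertices and bound the loss by a triangle inequality. This requires complete sequences, since an entirely unknown sequence is at distance zero from both $00\cdots0$ and $11\cdots1$. Real alignments are seldom complete. The genome-scale experiments of Elias and Tuller, for example, discard every column with a gap.

We prove two results.

- Small AML has a deterministic approximation scheme with running time $2^{c^{O(1/\varepsilon)}}(nm)^{O(1)}$, even if each entry of the alignment is only known to belong to a given set of symbols (Theorem 5.2). Here $n$ is the size of the tree, $m$ is the number of sites, and the hidden constants are absolute.
- For fixed $c$, it is NP-hard to approximate Small AML within $1+\gamma/\ln n$, for some $\gamma>0$, even on complete sequences (Theorem 6.2). Under the Exponential Time Hypothesis, no scheme runs in time $(nm)^{2^{o(1/\varepsilon)}}$ (Corollary 6.3).

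Unknown leaf symbols are treated as AML treats ancestral symbols: the likelihood is maximized over them. This convention matters. If they are summed out instead, there is no PTAS unless P = NP (Appendix A).

Our algorithm copies no sequences. It guesses the few edges on which many sites mutate and handles the others by linear programming. The program combines the simplex relaxation of labelling problems (Călinescu *et al.* (2000); Kleinberg and Tardos (2002)) with the extension of Lovász (1983), in the spirit of Chekuri and Ene (2011). The main step shows that its relative rounding loss is $O((\ln c)/w)$ when each mutation on the remaining edges costs at least $w$. The closest earlier result of this kind is the constant additive error for minimum entropy set cover (Halperin and Karp (2005); Cardinal *et al.* (2008a)). There an element chooses one set, whereas here a site must choose a consistent family of mutations.

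Section 2 fixes the notation. Section 3 develops the rounding, Section 4 finds a short list of edges to guess from, and Section 5 assembles the scheme. The lower bound is in Section 6, and open questions are in Section 7.

## 2 Preliminaries

The alphabet $\Sigma$ has $c\ge2$ symbols, and sequences have $m$ sites. We write $y^+=\max(y,0)$ and $y^-=\max(-y,0)$.

### Phylogeny

An instance consists of a tree $T=(V,E)$, with $n$ vertices and maximum degree at most three, and a nonempty set $A(v,s)\subseteq\Sigma$ of *allowed symbols* for each vertex $v$ and site $s$. A *labelling* $\lambda$ gives each vertex a sequence with $\lambda(v)[s]\in A(v,s)$ for all $s$.

The instance is *complete* if every leaf has exactly one allowed symbol per site, and every inner vertex has degree three and allows all of $\Sigma$. These are the instances of Elias and Tuller.

### Likelihood

A site *mutates* on an edge if the two endpoints have different symbols at that site. The *load* $h(e)$ is the number of sites that mutate on $e$. An edge with load $h$ and mutation probability $p\in[0,(c-1)/c]$ has likelihood $(p/(c-1))^h(1-p)^{m-h}$. For the best $p$, its negative logarithm is

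$$
f(h)=\begin{cases}h\ln\dfrac{(c-1)m}{h}+(m-h)\ln\dfrac{m}{m-h},&0\le h\le (c-1)m/c,\\[2mm] m\ln c,&h>(c-1)m/c.\end{cases}
$$

*Small AML* is the problem of minimizing $\operatorname{cost}(\lambda)=\sum_e f(h(e))$, and OPT denotes the minimum. As in Elias and Tuller (2007), there is no factor for the root. Costs can be compared exactly in polynomial time, because the corresponding likelihoods are rationals of polynomial length.

We have $f(0)=0$. The derivative $\ln((c-1)(m-h)/h)$ decreases to zero at the breakpoint, so $f$ is nondecreasing, concave and subadditive. Put

$$\bar f(h)=h+h\ln\frac{(c-1)m}{h},\qquad \bar f(0)=0,$$

which is increasing on $[0,m]$. Concavity and the inequalities $h-h^2/m\le(m-h)\ln\frac m{m-h}\le h$ give

$$h\ln c\le f(h)\le\min\{m\ln c,\ \bar f(h)\}\qquad(0\le h\le m),\tag{1}$$

$$f(h)\ge\bar f(h)-\frac{h^2}{m}\ge h\ln\frac{(c-1)m}{h}\qquad(0<h\le (c-1)m/c).\tag{2}$$

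### Mutation Sets

Fix a site $s$ and a set $W\subseteq V$. A set $F\subseteq E$ is *$W$-feasible* if, in each component of $T-F$, the vertices of $W$ have a common allowed symbol. We say *feasible* when $W=V$. Thus $F$ is feasible exactly when the site can be labelled with all of its mutations in $F$.

### EPTAS

An approximation scheme returns a labelling of cost at most $(1+\varepsilon)\mathrm{OPT}$. It is an *efficient* PTAS (EPTAS) if its running time is a function of $\varepsilon$ times a polynomial whose degree is independent of $\varepsilon$.

## 3 Rounding Fractional Ancestral Sequences

In this section we minimize a substitute for the cost. Fix integers $w\ge1$ and $1\le M\le m$, and define

$$g(h)=wh+\sum_{i=1}^M\frac{\min(h,i)}{i}.$$

Given a set $H\subseteq E$ and rational *slopes* $\beta_e\ge0$ for $e\in H$, let

$$\Psi(\lambda)=\sum_{e\in H}\beta_eh(e)+\sum_{e\notin H}g(h(e)).$$

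Later, $H$ will consist of the edges of large load, and $g$ will be close to $f$ on small loads.

For integers $h\ge1$ put $\rho(h)=g(h)/h=w+\sum_{i=1}^M1/\max(h,i)$. Then

$$0\le\rho(h)-\rho(h+1)=\frac{\min(h,M)}{h(h+1)}\le\frac1{h+1}\le\ln\frac{h+1}{h}.$$

So $\rho$ is nonincreasing, and for all integers $h,h'\ge1$,

$$\rho(h)\le\rho(h')+\big(\ln(h'/h)\big)^+.\tag{3}$$

### 3.1 A Linear Relaxation

For a nonnegative vector $d=(d_1,\dots,d_m)$, the Lovász extension of $g$ is

$$\hat g(d)=\int_0^\infty g\big(|\{s:d_s>t\}|\big)\,dt=w\sum_sd_s+\sum_{i=1}^M\frac{\operatorname{top}_i(d)}{i},\tag{4}$$

where $\operatorname{top}_i(d)$ is the sum of the $i$ largest coordinates. The last sum is positively homogeneous and nondecreasing in each coordinate.

A *fractional labelling* assigns to each vertex $v$ and site $s$ a probability vector $x_{v,s}$ supported on $A(v,s)$. Root the tree, and write each edge as $e=(u,v)$ with $u$ the parent. Put

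$$z_{e,s}(a)=\big(x_{u,s}(a)-x_{v,s}(a)\big)^+,\qquad d_{e,s}=\sum_az_{e,s}(a)=\tfrac12\|x_{u,s}-x_{v,s}\|_1,$$

and $d_e=(d_{e,s})_s$. The relaxation is to minimize

$$\sum_{e\in H}\beta_e\sum_sd_{e,s}+\sum_{e\notin H}\hat g(d_e).\tag{5}$$

Since $\operatorname{top}_i(d)=\min_{\theta\ge0}\big(i\theta+\sum_s(d_s-\theta)^+\big)$, this is a rational linear program of polynomial size. For the rest of the section, $x$ is an optimal solution and $R$ is its value. On ordinary labellings (5) equals $\Psi$, so $R\le\min\Psi$. By (4),

$$\sum_{e\notin H}\sum_sd_{e,s}\le R/w.\tag{6}$$

### 3.2 Rare Symbols Seldom Mutate

The rounding will pay extra for a mutation away from a symbol of small probability. We show that an optimal solution has few such mutations, since otherwise deleting the small probabilities would improve it. The deletion resembles the filtering of Lin and Vitter (1992), but we use it only in the analysis.

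**Lemma 3.1 (Rare Symbols).** *The optimal solution satisfies*

$$\sum_{e=(u,v)\notin H}\ \sum_s\sum_az_{e,s}(a)\ln\frac1{x_{u,s}(a)}\le(5+4\ln c)\frac Rw,$$

*where terms with $z_{e,s}(a)=0$ are omitted.*

*Proof.* Consider one edge $(u,v)$ and one site, and drop their indices. Let $\Delta=x_v-x_u$ and $x(t)=x_u+t\Delta$ for $t\in[0,1]$. The positive parts of $\Delta$ sum to $d$, and so do the negative parts. Fix a symbol $b$ with $\Delta_b\ge d/c$. For a threshold $\tau$, define the following functions of $t$:

$$r_+(\tau)=\sum_{a:\,x_a(t)\le\tau}\Delta_a^+,\qquad r_-(\tau)=\sum_{a:\,x_a(t)\le\tau}\Delta_a^-.$$

Let $\langle\cdot\rangle$ denote integration over $t\in[0,1]$ followed by summation over all sites and all edges outside $H$. If $\Delta_a<0$, then $x_a(t)\le x_u(a)$. Hence, for $t<1$,

$$\int_0^1r_-(\tau)\frac{d\tau}\tau=\sum_{a:\,\Delta_a<0}\Delta_a^-\ln\frac1{x_a(t)}\ge\sum_az(a)\ln\frac1{x_u(a)}.$$

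It therefore suffices to bound $\int_0^1\langle r_-(\tau)\rangle\,d\tau/\tau$.

*The effect of deletion.* For $0<\tau<1/c$ and a probability vector $x$, let

$$\Phi_a(x)=\frac{(x_a-\tau)^+}{Z(x)},\qquad Z(x)=\sum_a(x_a-\tau)^+\in[1-c\tau,1].$$

Then $\Phi(x)$ is a probability vector whose support lies in that of $x$. The curve $\Phi(x(t))$ is continuous and piecewise smooth. Put $\xi=r_-(\tau)-r_+(\tau)$. For all but finitely many $t$ we have $\frac d{dt}Z(x(t))=\xi$, so the vector $y=Z\cdot\frac d{dt}\Phi(x(t))$ has coordinates

$$y_a=\Delta_a\mathbf 1[x_a(t)>\tau]-\xi\,\Phi_a .$$

These sum to zero. Define the *gain* $G(\tau)=d-\frac12\|y\|_1$. We claim that

$$G(\tau)\ge\min\{r_+(\tau),r_-(\tau)\}\quad\text{and}\quad G(\tau)\ge r_-(\tau)\,\Phi_b/c.\tag{7}$$

If $\xi<0$, then $\frac12\|y\|_1=\sum_ay_a^-\le d-r_-(\tau)$, and both inequalities follow.

If $\xi\ge0$, then $y_a^+\le\Delta_a^+\mathbf 1[x_a(t)>\tau]$, and these upper bounds sum to $d-r_+(\tau)$. When $x_b(t)>\tau$, the bound for $b$ has slack $\min(\Delta_b,\xi\Phi_b)\ge\xi\Phi_b/c$, because $\xi\le d$. When $x_b(t)\le\tau$, we have $\Phi_b=0$. In either case $G(\tau)\ge r_+(\tau)+\xi\Phi_b/c$, which gives (7).

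*The total gain is small.* Apply $\Phi$ at every vertex and site. The result is a fractional labelling. Bounding each distance by the length of the curve, we see that $d$ is replaced by a number no larger than

$$\frac{d-\int_0^1G(\tau)\,dt}{1-c\tau}.$$

Since $G(\tau)\ge0$, formula (4) shows that the new value of (5) is at most $(R-w\langle G(\tau)\rangle)/(1-c\tau)$. By optimality it is at least $R$. Thus

$$\langle G(\tau)\rangle\le c\tau R/w\qquad(0<\tau<1/c).\tag{8}$$

*Comparing two thresholds.* Let $\tau\le\tau_0=1/(9c^4)$ and $\sigma=2\sqrt\tau<1/c$.

If $x_b(t)>\sigma$, then at threshold $\tau$ we have $\Phi_b\ge\sigma-\tau\ge\sqrt\tau$. So (7) gives $r_-(\tau)\le cG(\tau)/\sqrt\tau$.

Otherwise $r_+(\sigma)\ge\Delta_b\ge r_-(\tau)/c$. Since also $r_-(\sigma)\ge r_-(\tau)$, inequality (7) at threshold $\sigma$ gives $r_-(\tau)\le cG(\sigma)$.

Together with (8), the two cases yield

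$$\langle r_-(\tau)\rangle\le\frac{c\langle G(\tau)\rangle}{\sqrt\tau}+c\langle G(\sigma)\rangle\le3c^2\sqrt\tau\,\frac Rw.$$

For $\tau>\tau_0$ we use $\langle r_-(\tau)\rangle\le R/w$, which follows from (6). Therefore

$$\int_0^1\langle r_-(\tau)\rangle\frac{d\tau}\tau\le\Big(6c^2\sqrt{\tau_0}+\ln\frac1{\tau_0}\Big)\frac Rw\le(5+4\ln c)\frac Rw.\qquad\square$$

### 3.3 Letting the Sites Mutate Together

Once the sequence of a parent is chosen, the mutation probabilities on an edge change from $d$ to some other vector $q$. The next lemma bounds $\hat g(q)$ by a sum over single sites.

**Lemma 3.2 (Separating the Sites).** *For every nonnegative vector $d$ there are numbers $\pi_s\ge0$, with $\sum_sd_s\pi_s=\hat g(d)$, such that the following holds. If $0\le q_s\le2^{j_s}d_s$ for integers $j_s\ge0$, then*

$$\hat g(q)\le\sum_sq_s(\pi_s+2j_s)+2\sum_sd_s.$$

*For rational $d$, the $\pi_s$ are rational and computable in polynomial time.*

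*Proof.* Let $\nu(t)=|\{s:d_s>t\}|$. Let $\pi_s$ be the mean of $\rho(\nu(t))$ over $t\in[0,d_s)$, with $\pi_s=0$ if $d_s=0$. Then $\sum_sd_s\pi_s=\int_0^\infty g(\nu(t))\,dt=\hat g(d)$.

Fix $t\ge0$ such that $S=\{s:q_s>t\}$ has size $h\ge1$. For $s\in S$, the number $\nu_s=\nu(2^{-j_s}t)$ is at least one. By (3) and $\ln y\le y$,

$$\rho(h)\le\rho(\nu_s)+j_s\ln4+\frac{\nu_s}{4^{j_s}h}.$$

Summing over the $h$ members of $S$ gives

$$g(h)\le\sum_{s\in S}\Big(\rho\big(\nu(2^{-j_s}t)\big)+2j_s\Big)+\sum_{j\ge0}4^{-j}\nu(2^{-j}t).$$

This also holds when $S$ is empty. Now integrate over $t$. The function $\rho(\nu(\cdot))$ is nondecreasing and $2^{-j_s}q_s\le d_s$, so $\int_0^{q_s}\rho(\nu(2^{-j_s}t))\,dt\le q_s\pi_s$. The last sum integrates to $\sum_j2^{-j}\sum_sd_s=2\sum_sd_s$. $\square$

**Lemma 3.3 (Rounding).** *A labelling $\lambda$ with*

$$\Psi(\lambda)\le\Big(1+\frac{40\ln c}{w}\Big)\min\Psi$$

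*can be computed in deterministic polynomial time.*

*Proof.* We first describe a random labelling. Draw the root symbol of each site from its probability vector. Then process the edges from the root down.

At $e=(u,v)$, draw one fresh uniform number $\omega_e\in[0,1)$, which is *shared by all sites*. If site $s$ has symbol $a$ at $u$, put

$$q_s=\frac{z_{e,s}(a)}{x_{u,s}(a)},\qquad j_s=\Big\lceil\log_2\frac1{x_{u,s}(a)}\Big\rceil.$$

If $\omega_e\ge q_s$, the site keeps the symbol $a$. Otherwise it takes the symbol $b$ whose subinterval contains $\omega_e$, where $[0,q_s)$ is divided in proportion to the numbers $(x_{v,s}(b)-x_{u,s}(b))^+$. These numbers sum to $d_{e,s}$, and the one for $a$ is zero when $q_s>0$.

Suppose that the symbol at $u$ has distribution $x_{u,s}$. Then the site mutates with probability $\mathbb Eq_s=d_{e,s}$, and the symbol at $v$ is $b$ with probability

$$x_{u,s}(b)-z_{e,s}(b)+\big(x_{v,s}(b)-x_{u,s}(b)\big)^+=x_{v,s}(b).$$

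By induction every vertex has the prescribed distributions. In particular, only allowed symbols occur.

For $e\in H$ let $Y_e=\beta_e\sum_sq_s$. For $e\notin H$ let $Y_e$ be the upper bound of Lemma 3.2 for $d_e$, $q$ and $j$. The lemma applies because $q_s\le2^{j_s}d_{e,s}$. Given the sequence at $u$, the expectation of $g(h(e))$ is $\hat g(q)$. So in both cases $Y_e$ bounds the conditional expectation of the contribution of $e$ to $\Psi$.

Since $2j_s\le2+3\ln(1/x_{u,s}(a))$, each $e\notin H$ satisfies

$$\mathbb EY_e\le\hat g(d_e)+4\sum_sd_{e,s}+3\sum_{s,a}z_{e,s}(a)\ln\frac1{x_{u,s}(a)}.$$

By (6) and Lemma 3.1,

$$\sum_e\mathbb EY_e\le R+(19+12\ln c)\frac Rw\le\Big(1+\frac{40\ln c}w\Big)R.$$

We remove the randomness with a pessimistic estimator (Raghavan (1988)). Let the *potential* be the actual contribution of the processed edges, plus the conditional expectation of $\sum Y_e$ over the other edges. Each $Y_e$ is a constant plus a sum of single-site terms, and each site by itself follows a Markov chain down the tree. So the potential can be computed exactly by multiplying rational $c\times c$ matrices.

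Choose the root sequence, site by site, to minimize the potential. At each edge, the values of $\omega_e$ give at most $cm+1$ different sequences, and the expected potential does not increase. Choose the best of these sequences. At the end the potential equals $\Psi(\lambda)$. $\square$

## 4 Few Edges Need to Be Heavy

Lemma 3.3 will be applied with $H$ equal to the set of edges of large load. Trying all possibilities would make the exponent of $n$ depend on $\varepsilon$. We avoid this by showing that, for most sites, there are only a few essentially different edges. Badanidiyuru *et al.* (2012) exploit a similar phenomenon for coverage problems of bounded VC-dimension.

### 4.1 A Site Is Determined by Few Vertices

**Lemma 4.1 (Small Witness Sets).** *Given a site and an integer $k\ge1$, one can compute in time $2^{O(c)}n^{O(1)}$ a set $W$ of at most $c(k+1)2^k$ vertices such that every $W$-feasible set of at most $k$ edges is feasible.*

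*Proof.* Start with $W=V$. Delete a vertex $v$ from $W$ whenever every $(W-v)$-feasible set of at most $k$ edges is $W$-feasible. Deletions preserve the required property.

The condition is tested by bottom-up dynamic programming. A state records the number of removed edges, which is at most $n$. For each of $W$ and $W-v$, it also records the common allowed symbols of the current component, and whether some finished component has none.

When no deletion is possible, each $v\in W$ has a set $F_v$ of at most $k$ edges that is $(W-v)$-feasible but not $W$-feasible. Let $C_v$ be the component of $v$ in $T-F_v$. The vertices of $W\cap C_v$ have no common allowed symbol. Some symbol $b_v$ is allowed by all of them except $v$.

If $W$ is nonempty, fix $v_0\in W$. Call $v_0$ and one endpoint of each edge of $F_{v_0}$ *anchors*. Every $C_v$ contains an anchor. Otherwise it would avoid $v_0$ and lie in one component of $T-F_{v_0}$, so $W\cap C_v$ would have a common allowed symbol.

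Fix an anchor $r$ and a symbol $b$, and let $Q=\{v\in W:r\in C_v,\ b_v=b\}$. It remains to show that $|Q|\le2^k$. No member of $Q$ allows $b$. Hence, for $v\in Q$, the component $C_v$ contains no other member of $Q$.

Root the smallest subtree containing $Q\cup\{r\}$ at $r$. Walk down from $r$, choosing children uniformly at random, until a member of $Q$ is reached. For $v\in Q$, the path from $r$ to $v$ lies in $C_v$. Each branch that leaves the path before $v$ leads to another member of $Q$, and therefore contains an edge of $F_v$. So there are at most $k$ such branches. At a vertex with $j$ of them, the walk stays on the path with probability $1/(j+1)\ge2^{-j}$. Thus it ends at $v$ with probability at least $2^{-k}$, and $|Q|\le2^k$. $\square$

### 4.2 Moving Mutations to Representative Edges

Until the end of Section 5, $1/\varepsilon\ge10$ is an integer, and

$$\delta=c^{-40/\varepsilon},\qquad\Lambda=3/\varepsilon,\qquad k=2\Lambda/\delta^2,\qquad\eta=\delta^3/(4\Lambda).$$

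An edge is *heavy* in a labelling if its load exceeds $\delta m$, and *light* otherwise.

**Lemma 4.2 (Representatives).** *One can compute in time $2^{O(c)}(nm)^{O(1)}k^{O(1)}$ a set $\mathcal C$ of $2^{O(k)}$ edges with the following property. If $\mathrm{OPT}\le\Lambda m\ln c$, then some labelling of cost at most $(1+\varepsilon)\mathrm{OPT}$ has all its heavy edges in $\mathcal C$.*

*Proof.* Compute a set $W_s$ for every site by Lemma 4.1. List the pairs $(v,s)$ with $v\in W_s$ according to a preorder of the vertices $v$. The pairs whose vertex lies below an edge $e$ occupy an interval $(i_e,i'_e]$ of the list, possibly empty.

Classify the edges by the two numbers $\lfloor i_e/(\eta m)\rfloor$ and $\lfloor i'_e/(\eta m)\rfloor$. Let $\mathcal C$ contain one *representative* of each class. Then

$$|\mathcal C|\le\big(c(k+1)2^k/\eta+1\big)^2=2^{O(k)}.$$

The intervals of an edge and its representative differ in at most $2\eta m$ pairs. So for all but $2\eta m$ sites $s$, the same vertices of $W_s$ lie below both edges.

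Take an optimal labelling. Let $F_s$ be the set of edges on which site $s$ mutates, and let $K$ be the number of heavy edges. By (1) there are at most $\Lambda m$ mutations, so $K\le\Lambda/\delta$. Call $s$ *exceptional* if $|F_s|>k$, or if some heavy edge and its representative have different subsets of $W_s$ below them. The number of exceptional sites is at most

$$\Lambda m/k+2K\eta m\le\delta^2m.$$

For every other site, replace each heavy edge of $F_s$ by its representative. Two vertices lie in different components of $T-F_s$ exactly when some edge of $F_s$ has just one of them below it. Hence the partition of $W_s$ into components is unchanged. The new set is $W_s$-feasible and has at most $k$ edges, so it is feasible. Relabel the site accordingly.

Now a formerly heavy edge retains at most $\delta^2m$ of its own mutations and passes at most its old load to its representative. Thus every edge outside $\mathcal C$ is light. By monotonicity and subadditivity, the cost grows by at most $Kf(\delta^2m)$. By (1) and (2),

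$$f(\delta^2m)\le3\delta^2m\ln\frac{c-1}\delta\le3\delta f(\delta m)\le\varepsilon f(\delta m).$$

Since $Kf(\delta m)\le\mathrm{OPT}$, the lemma follows. $\square$

## 5 An Efficient Approximation Scheme for Small AML

We first treat trees whose optimal cost is small, and then cut a general tree into such pieces.

### 5.1 Trees of Bounded Cost

**Lemma 5.1.** *If $\mathrm{OPT}\le\Lambda m\ln c$, a labelling of cost at most $(1+5\varepsilon)\mathrm{OPT}$ can be computed in time $2^{c^{O(1/\varepsilon)}}(nm)^{O(1)}$.*

*Proof.* If $m<1/\delta$, dynamic programming over the at most $c^m$ sequences at each vertex solves the instance within the time bound. Assume that $m\ge1/\delta$.

Let $M=\lfloor\delta m\rfloor$. Choose an integer $w$ with

$$1\le w-\ln\frac{(c-1)m}{M}\le3.$$

Then $w\ge\ln(1/\delta)=40(\ln c)/\varepsilon$, so Lemma 3.3 has ratio at most $1+\varepsilon$. Also $w=O((\ln c)/\varepsilon)$. The algorithm is as follows.

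1. Compute $\mathcal C$ by Lemma 4.2.
2. For every $H\subseteq\mathcal C$ with $|H|\le2\Lambda/\delta$, and every choice of slopes $\beta_e\in\{0,\varepsilon,2\varepsilon,\dots,w\}$, compute a labelling by Lemma 3.3.
3. Return the computed labelling of least cost.

The number of choices is at most $(1+|\mathcal C|(w/\varepsilon+1))^{2\Lambda/\delta}=2^{c^{O(1/\varepsilon)}}$.

To bound the cost, we first compare $g$ with $f$. For $1\le h\le M$ we have $\rho(h)=w+1+\sum_{i=h+1}^M1/i$, and therefore

$$w+\ln(M/h)\le\rho(h)\le w+1+\ln(M/h).$$

The left inequality also holds for $h>M$. It gives $g(h)\ge\bar f(h)\ge f(h)$ for every load $h$. For $1\le h\le M$, the right inequality gives

$$g(h)\le h\ln\frac{(c-1)m}h+4h\le(1+\varepsilon)f(h),\tag{9}$$

by (2) and $\ln(1/\delta)\ge4/\varepsilon$.

Let $\lambda^\circ$ be the labelling of Lemma 4.2, with loads $h^\circ(e)$, and let $H$ be its set of heavy edges. By (1), $|H|\le2\Lambda/\delta$. For $e\in H$ we have $0\le f'(h^\circ(e))\le w$. Let $\beta_e$ be this derivative rounded up to a multiple of $\varepsilon$, and put

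$$\alpha_e=f(h^\circ(e))-h^\circ(e)f'(h^\circ(e))\ge0.$$

Concavity gives $f(h)\le\alpha_e+\beta_eh$ for all $h\ge0$, while (1) gives

$$\alpha_e+\beta_eh^\circ(e)\le f(h^\circ(e))+\varepsilon h^\circ(e)\le(1+2\varepsilon)f(h^\circ(e)).\tag{10}$$

The algorithm tries this choice. Let $\lambda$ be the resulting labelling and let $\alpha=\sum_{e\in H}\alpha_e$. By Lemma 3.3, (9) and (10),

$$\operatorname{cost}(\lambda)\le\alpha+\Psi(\lambda)\le(1+\varepsilon)\big(\alpha+\Psi(\lambda^\circ)\big)\le(1+\varepsilon)(1+2\varepsilon)\operatorname{cost}(\lambda^\circ).$$

Finally, $(1+\varepsilon)^2(1+2\varepsilon)\le1+5\varepsilon$. $\square$

### 5.2 Cutting the Tree

An edge never costs more than $m\ln c$, whatever its endpoints are. We can therefore cut off a subtree as soon as its cost exceeds $\theta=m(\ln c)/\varepsilon$.

**CutAndRound**

Root $T$ at a leaf and visit the vertices from the bottom up. At a vertex $v$, let $T_v$ consist of $v$ and its descendants that have not been cut off.

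1. Compute a labelling $\lambda_v$ of $T_v$ by Lemma 5.1.
2. If $v$ is the root or $\operatorname{cost}(\lambda_v)>\theta$, make $\lambda_v$ final and cut off $T_v$.

**Theorem 5.2.** *In the symmetric model on $c\ge2$ symbols, Small AML on trees of maximum degree three, with arbitrary nonempty sets of allowed symbols, has a deterministic $(1+\varepsilon)$-approximation running in time*

$$2^{c^{O(1/\varepsilon)}}(nm)^{O(1)}$$

*for every $0<\varepsilon\le1$. The hidden constants are absolute. In particular, the problem has an EPTAS for every fixed alphabet.*

*Proof.* When $v$ is visited, it has at most two remaining children. The subtree of each has a labelling of cost at most $\theta$. Hence $\mathrm{OPT}(T_v)\le2\theta+2m\ln c\le\Lambda m\ln c$, and Lemma 5.1 applies. It is used $n$ times.

The pieces that are cut off partition $V$. Restricting an optimal labelling to them shows that their optima sum to at most OPT. So their final labellings cost at most $(1+5\varepsilon)\mathrm{OPT}$ in total.

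Every remaining edge lies directly above a piece of cost greater than $\theta$, and different edges lie above different pieces. Each such edge costs at most $m\ln c=\varepsilon\theta$. The total cost is thus at most

$$(1+\varepsilon)(1+5\varepsilon)\mathrm{OPT}\le(1+7\varepsilon)\mathrm{OPT}.$$

To reach a prescribed accuracy $\varepsilon$, run the algorithm with $1/\lceil10/\varepsilon\rceil$ in its place. $\square$

## 6 The Double Exponential Is Necessary

Here $c$ is fixed and all instances are complete. We reduce from vertex cover, as Addario-Berry *et al.* (2004) did for Big AML. We also use the familiar device of adding constant sites to bring likelihood close to parsimony (Tuffley and Steel (1997)). The reward for concentrating mutations on few edges is related to minimum entropy orientations (Cardinal *et al.* (2008b)).

We use the following result. On graphs of maximum degree three, it is NP-hard to approximate minimum vertex cover, and also maximum cut, within some constant ratio greater than one (Alimonti and Kann (2000), together with Arora *et al.* (1998)).

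For vertex cover we may assume that the graph is 3-regular. Delete the isolated vertices, so that the optimum is linear in the number of vertices. For each missing unit of degree, take a $K_4$ with one subdivided edge and attach it by an edge at the subdividing vertex. This five-vertex graph needs three cover vertices, and three suffice even when the subdividing vertex is required. So each attachment adds exactly three to the optimum. Hence, for some $\gamma_0>0$, finding a $(1+\gamma_0)$-approximate vertex cover of a 3-regular graph is NP-hard.

### 6.1 The Construction

Let the graph have vertices $1,\dots,N$, with $N$ large. Its minimum cover has size $\mathrm{vc}\ge N/2$. Put $D=\lceil\log_2N\rceil$ and $B=KD$, where $K=\lceil34/\gamma_0\rceil$. A *cherry* is a vertex, its *center*, joined to a first leaf and a second leaf by a first edge and a second edge.

**The tree.** Start with a rooted binary tree of depth $D$ with leaves $1,\dots,N$. Call its inner vertices *junctions*.

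1. Subdivide each edge by a *relay*, and join each relay to the center of a new cherry.
2. Replace leaf $i$ by *gadget $i$*, a rooted binary tree with $B$ tips, each of which is the center of a cherry.
3. Attach one new leaf to the root.

Every inner vertex now has degree three, and $n=\Theta(NB)$.

**The sites.** Each leaf symbol not specified below is $0$.

- For each vertex $i$ there is a *vertex site*, in which the cherries of gadget $i$ read $(0,1)$.
- For each graph edge $\{i,j\}$ with $i<j$ there is an *edge site*. Let $r_0,b_1,r_1,\dots,b_k,r_k$ be the relays and junctions on the path from gadget $i$ to gadget $j$, so that $1\le k<2D$. The cherries of gadget $i$ read $(0,1)$, and those of gadget $j$ read $(1,0)$. The cherries at $r_0,\dots,r_{k-1}$ read $(1,1)$, and the cherry at $r_k$ reads $(0,1)$.

These are $m_0=5N/2$ sites, and each graph vertex is involved in four of them. Add all-zero sites until $m=2^{20B}$. The instance has size polynomial in $N$.

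**Costs.** Let $\mu=\ln((c-1)m/m_0)$. For large $N$ we have $5B\le\mu\le14B$ and

$$\mu\le\bar f(h+1)-\bar f(h)\le2\mu\qquad(h=0,\dots,m_0-1).\tag{11}$$

Indeed, these increments lie between $\bar f'(m_0)=\mu$ and $\bar f(1)=\mu+1+\ln m_0$. Write $\overline{\operatorname{cost}}(\lambda)=\sum_e\bar f(h(e))$. If all loads are at most $m_0$, then (1), (2) and $nm_0^2\le m$ give

$$\operatorname{cost}(\lambda)\le\overline{\operatorname{cost}}(\lambda)\le\operatorname{cost}(\lambda)+1.\tag{12}$$

### 6.2 Likely Labellings Encode Small Covers

**Lemma 6.1.** *Let $\kappa=\ln(256/27)\approx2.25$. There is a number $C_0$, depending only on the instance, with the following properties.*

*(i) $\mathrm{OPT}\le C_0+\kappa B\cdot\mathrm{vc}+8ND$, and $\mathrm{OPT}\le196NB^2$.*

*(ii) From any labelling $\lambda$ one can compute in polynomial time a vertex cover $U$ with*

$$\operatorname{cost}(\lambda)\ge C_0+\kappa B|U|-8ND-1.$$

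*Proof.* *Normal form.* Given $\lambda$, replace every symbol other than $0$ and $1$ by $0$, and label the all-zero sites by $0$ throughout. No mutation is created, and all loads become at most $m_0$.

Next, suppose that at some site all leaves on one side of an edge have the symbol $a$, but some vertex on that side does not. Relabel the whole side by $a$. If the endpoint of the edge on that side already had $a$, this only removes mutations. Otherwise, two edge-disjoint paths from that endpoint to leaves on its side each contained a mutation. Then we remove at least two mutations and create at most one. By (11), $\overline{\operatorname{cost}}$ does not increase.

Each step reduces the number of mutations, so the process ends in polynomial time. Call the result *normal*. By (12), its $\overline{\operatorname{cost}}$ is at most $\operatorname{cost}(\lambda)+1$.

*Forced mutations.* The *forced paths* of a site are of two kinds:

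- the two edges of each cherry that reads $(0,1)$ or $(1,0)$;
- in an edge site, for $\ell=1,\dots,k$, the path from the center of the cherry at $r_{\ell-1}$, through $r_{\ell-1}$ and $b_\ell$, to the neighbor of $b_\ell$ other than $r_{\ell-1}$ and $r_\ell$.

These paths are edge-disjoint. In a normal labelling, each path of the second kind starts at a $1$ and ends at a $0$. Thus every forced path contains a mutation. Mark one mutation on each, and let $X$ be the total number of unmarked mutations. A site is *tight* if all its mutations are marked.

In a tight site, the inner vertices of a gadget all have the symbol of the adjacent relay. So in each involved gadget, either all first edges mutate or all second edges do. We say that the site *selects* $i$ if the first edges of gadget $i$ mutate.

In a tight vertex site all inner vertices are $0$, so it selects nothing. In a tight edge site, $b_\ell$ and $r_\ell$ have the same symbol. Also, $r_{\ell-1}$ and $b_\ell$ cannot read $0,1$, since their forced path would then have three mutations. So the symbols along $r_0,\dots,r_k$ are nonincreasing. The site selects $i$ exactly when $r_0$ is $1$, and selects $j$ exactly when $r_k$ is $0$. Hence it selects at least one endpoint.

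Conversely, every nonincreasing sequence extends to a normal, tight labelling of the site. Give $b_\ell$ the symbol of $r_\ell$. Give the inner vertices of the two gadgets, and the center of the cherry at $r_k$, the symbols of their relays. Give the centers of the $(1,1)$ cherries the symbol $1$, and all other inner vertices $0$. Therefore any nonempty subset of $\{i,j\}$ can be selected.

*Marked mutations in the gadgets.* Each gadget cherry carries four marked mutations. If $t$ of them are on its first edge, their cost is $\bar f(t)+\bar f(4-t)$. This exceeds $\bar f(4)$ by $0$ for $t\in\{0,4\}$, by $\kappa$ for $t\in\{1,3\}$, and by $\ln16>\kappa$ for $t=2$.

*The other marked mutations.* There are at most $(3N/2)\cdot2D=3ND$ of these. In each edge site, assign the one on the $\ell$-th path to $b_\ell$, and the one in the cherry at $r_k$ to $b_k$. Let $y_{e,b}$ count those that lie on edge $e$ and are assigned to junction $b$. Put $y_e=\sum_by_{e,b}$ and $y_b=\sum_ey_{e,b}$. The numbers $y_b$ depend only on the instance.

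A junction receives mutations from at most twelve edges: its own three, and three for each adjacent relay. An edge sends mutations to at most two junctions. For any twelve nonnegative numbers $y_i$ with sum $y$, the bounds on the entropy of a distribution give

$$\bar f(y)\le\sum_i\bar f(y_i)\le\bar f(y)+y\ln12.$$

So both $\sum_e\bar f(y_e)$ and $\sum_b\bar f(y_b)$ lie between $S-3ND\ln12$ and $S$, where $S=\sum_{e,b}\bar f(y_{e,b})$. They differ by at most $8ND$. Define

$$C_0=NB\bar f(4)+\sum_b\bar f(y_b).$$

*Proof of (i).* Take a minimum cover. Label every site tightly, with each edge site selecting exactly its endpoints in the cover. Then $t=3$ in the gadgets of the cover and $t=0$ in the others. With (12), this gives the first bound. The labelling has at most $4NB+3ND\le7NB$ mutations, and by (11) each costs at most $28B$. This gives the second bound.

*Proof of (ii).* Make $\lambda$ normal. Let $U$ contain every graph vertex that is selected by a tight site or involved in a site that is not tight. Then $U$ is a vertex cover.

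At most $2X$ vertices are involved in sites that are not tight. For every other member of $U$, all $B$ cherries of its gadget have $t\in\{1,2,3\}$. By (11), each unmarked mutation adds at least $\mu$ to the cost of the marked ones. Therefore

$$\operatorname{cost}(\lambda)+1\ge C_0-8ND+\kappa B(|U|-2X)+\mu X.$$

Since $\mu\ge5B\ge2\kappa B$, the claim follows. $\square$

**Theorem 6.2.** *There is $\gamma>0$ such that, for every fixed $c\ge2$, it is NP-hard to find a labelling of cost at most $(1+\gamma/\ln n)\mathrm{OPT}$ on complete instances of Small AML.*

*Proof.* Let $\zeta=\gamma_0/392$ and $\gamma=\zeta/(3K)$. Since $B\le3K\ln n$, such a labelling satisfies

$$\operatorname{cost}(\lambda)-\mathrm{OPT}\le(\zeta/B)\,\mathrm{OPT}\le196\zeta NB.$$

By Lemma 6.1 it yields a cover $U$ with

$$\kappa B(|U|-\mathrm{vc})\le196\zeta NB+16ND+1\le(196\zeta+17/K)NB\le\gamma_0NB.$$

As $\kappa>2$ and $\mathrm{vc}\ge N/2$, we get $|U|\le(1+\gamma_0)\mathrm{vc}$. $\square$

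The Exponential Time Hypothesis (Impagliazzo and Paturi (2001)) implies that 3-SAT formulas of length $L$ cannot be decided in time $2^{L^{o(1)}}$. We need only this consequence.

**Corollary 6.3.** *Fix $c\ge2$. Under the Exponential Time Hypothesis, no approximation scheme for complete instances of Small AML runs in time $(nm)^{2^{o(1/\varepsilon)}}$. In particular, none runs in time $2^{2^{o(1/\varepsilon)}}(nm)^{O(1)}$.*

*Proof.* The reduction turns a formula of length $L$ into an instance with $n,m\le L^{O(1)}$. With $\varepsilon=1/\lceil(\ln n)/\gamma\rceil$, such a scheme would decide the formula in time $(nm)^{n^{o(1)}}=2^{L^{o(1)}}$. $\square$

## 7 Concluding Remarks and Future Research

For a fixed alphabet, Theorem 5.2 and Corollary 6.3 determine the price of accuracy in Small AML under the Exponential Time Hypothesis. It is $2^{2^{\Theta(1/\varepsilon)}}$, for complete and incomplete sequences alike.

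The scheme is a theoretical one, and we have not implemented it. Its relaxation may be useful separately, since one linear program followed by Lemma 3.3 takes polynomial time.

Three questions seem natural. First, the rounding works on trees of any degree, but the cutting procedure does not, so multifurcating trees of unbounded degree need another idea. Second, we use the fact that all substitutions on an edge cost the same, and we do not know whether Theorem 5.2 extends to general reversible models. Third, our results assume a given tree and say nothing about Big AML with incomplete sequences.

## A Summing Over Unknown Leaf Symbols Rules Out a PTAS

Suppose that the likelihood is maximized over the ancestors but summed over the unknown leaf symbols. The edge to a leaf then sees only the $m'$ sites known at that leaf. Its cost is $f$ with $m'$ in place of $m$, applied to the number of mutations at those sites.

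**Observation A.1.** *With this convention and $c=2$, Small AML on binary trees has no PTAS unless P = NP.*

*Proof.* Take a graph of maximum degree three with $N$ vertices and $J\ge2$ edges. Use one site for each graph vertex, and $2^{12}N$ further sites that are unknown everywhere. For each graph edge $\{i,j\}$, create two leaves that are known only at sites $i$ and $j$, where they read $(0,1)$ and $(1,0)$. Take any binary tree on these leaves.

Given a labelling, first make the further sites constant. The inner edges then have load at most $N$. If another site is not constant on the inner vertices, make it constant there. This saves at least $f'(N)=12\ln2$ on an inner edge. It affects at most six leaf edges, each by at most $2\ln2$. So the cost does not increase.

In the end all inner vertices have the same sequence, which defines a cut of the graph. A leaf edge costs zero if both known symbols match this sequence, and $2\ln2$ otherwise. A cut of size $C$ therefore gives cost $(2J-C)\,2\ln2$. The maximum cut has size at least $J/2$, so a PTAS for this cost would give a PTAS for maximum cut on graphs of maximum degree three. By the result quoted in Section 6, this implies P = NP. $\square$
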